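\documentclass[preprint,3p]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nA}[1]{\|#1\|_{\mathcal A}}

\begin{document}
\begin{frontmatter}
\title{Minimax estimation of the survival probability for a risk process with two-sided jumps perturbed by diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A L\'evy risk process with a Brownian part is observed $n$ times with step $h$. Its jumps may have both signs, have a moment of order $p\in(1,2]$, and have activity index $r\in[0,2]$. We show that, for all $n\ge3$ and $h>0$, the minimax integrated squared error for the survival probability is of exact order $1\wedge\{(nh)^{-2(1-1/p)}+(h/\log n)^{3-r}\}$. The upper bound holds uniformly in the initial reserve and in the horizon $t\in[1,\infty]$. For the classical risk process perturbed by diffusion, the rate $1/\log(nh)$ of Cai, Guo and You improves to the optimal rate $1/(nh)$, under a weaker sampling condition.
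\end{abstract}
\end{frontmatter}

\section{Introduction}
A standard description of an insurer's reserve is
\begin{equation}\label{classical}
X_t=x+ct+\sigma W_t-\sum_{i=1}^{N_t}\gamma_i .
\end{equation}
Here $c$ is the premium rate, $\sigma>0$, and $W$ is a Wiener process. Independently of $W$, claims with law $F$ and mean $\mu$ arrive at Poisson rate $\lambda$, and $c>\lambda\mu$. We treat \eqref{classical} as the case $m=c-\lambda\mu$, $\nu=\lambda F$ of
\begin{equation}\label{model}
X_t=x+mt+\sigma W_t-J_t,\qquad m>0,\quad\sigma>0,
\end{equation}
where $J$ is a centred pure-jump L\'evy process, independent of $W$, with L\'evy measure $\nu$ on $\R\setminus\{0\}$. Thus sudden gains are allowed as well as claims, and the jumps may have infinite variation and infinite variance. The whole triplet $\theta=(m,\sigma^2,\nu)$ is unknown. We write $\Phi(x,t)$ for the probability of no ruin up to time $t$, and $\Phi(x)=\Phi(x,\infty)$.

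Model \eqref{classical} goes back to \cite{Gerber}; see also \cite{DG}. Cai, Guo and You \cite{CGY} estimate $\Phi(x)$ from the record $X_0,X_h,\dots,X_{nh}$ alone, by threshold detection of the claims followed by regularized Laplace inversion. Put $T=nh$. Their main result (Theorem 4.3) bounds the integrated squared error (ISE) on a compact interval by $O_P(1/\log T)$. Its hypotheses include a finite second moment of $F$, $h\to0$, and $nh^{1+\beta}\to0$ for some $\beta\in(0,1)$. The inversion method had been used in \cite{MRR,Shimizu}.

When $\sigma=0$ and the claims are observed, parametric rates are known (\cite{Croux,Pitts,Politis,Dussap}), and finite horizons have also been studied (\cite{QP,ZYY}). For discrete records, Fourier estimators are available for pure-jump processes at high frequency (\cite{ZY13,SZ17}) and for spectrally negative processes at low frequency (\cite{ZY14}). The closest later results for the perturbed model are the Laguerre estimators of \cite{SZ19,IS}. In \cite{IS} the rate $\sqrt T$ is obtained for a fixed truncation of the Laguerre series, assuming that $nh^2\to0$ and that the large claims are observed in addition to the discrete record. All these papers concern jumps of one sign, for which the Laplace transform of $\Phi$ is a simple function of the L\'evy exponent. No such formula holds in \eqref{model}, and we know of no earlier rate for $\Phi$ in this generality.

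We use only the discrete record, and we fit $\theta$ by matching the stop-loss transform of the increments. If $\int_{|y|\le1}|y|^r\nu(dy)$ and $\int_{|y|>1}|y|^p\nu(dy)$ are bounded, the resulting estimator satisfies
\[
E\sup_{x\ge0,\;1\le t\le\infty}|\hat\Phi_n(x,t)-\Phi(x,t)|
\le C\Big\{T^{-(1-1/p)}+\Big(\frac h{\log n}\Big)^{(3-r)/2}\Big\}
\]
with no condition linking $h$ and $n$. Neither term can be improved, even for the ISE of $\Phi(x)$ on a compact interval. In particular, uniformly consistent estimation is possible if and only if $T\to\infty$ and $h=o(\log n)$. In model \eqref{classical} the ISE is $O_P(1/T)$ as soon as $nh^4=O(\log^3n)$, and it is $O_P((\log T)^{-3})$ for a fixed step.

Section \ref{pre} fixes the notation and defines the estimator. Section \ref{prop} bounds the empirical stop-loss error and proves the stability inequality on which the paper rests. Section \ref{ise} contains the main theorem and its proof. Section \ref{back} removes the need for prior bounds on the parameters and returns to \eqref{classical}.

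\section{Preliminaries}\label{pre}
\subsection{General Notation}
\begin{itemize}
\item $Y_t=x-X_t$ is the net loss, $\bar Y_t=Y_t+mt$, and $S_t=\sup_{0\le s\le t}Y_s$. Then $\Phi_\theta(x,t)=P_\theta(S_t\le x)$. By Lemma \ref{sup} below, it does not matter whether touching zero counts as ruin.

\item $G^\theta_t$ is the law of $Y_t$. Its characteristic function is $e^{-t\Psi}$, where
\[
\Psi(u)=imu+\tfrac12\sigma^2u^2+\int(1-e^{iuy}+iuy)\,\nu(dy).
\]
We shall use the identities
\begin{equation}\label{taylor}
1-e^{iuy}+iuy=iuy\int_0^1(1-e^{iuvy})\,dv=u^2y^2\int_0^1(1-v)e^{iuvy}\,dv .
\end{equation}

\item $\|f\|_B^2=\int_0^Bf(x)^2dx$, and $\|f\|_*=\sup_{x\ge0,\,0<t\le\infty}(1\wedge\sqrt t)\,|f(x,t)|$. For survival probabilities, $\|\cdot\|_B$ always refers to the horizon $t=\infty$, so $\|\cdot\|_B\le\sqrt B\,\|\cdot\|_*$.

\item $d(G,G')=\sup_{z\in\R}|\int(y-z)_+\,(G-G')(dy)|$ is the stop-loss distance.

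\item $f^\vee(z)=(2\pi)^{-1}\int e^{-iuz}f(u)\,du$. We write $\nA f$ for the total variation of the complex measure with Fourier transform $f$. This norm is submultiplicative, is invariant under dilations, and equals $1$ for characteristic functions. For absolutely continuous $f$ and $1<p\le2$, the Hausdorff--Young and H\"older inequalities give
\begin{equation}\label{sob}
\nA f\le C_p(\|f\|_{L^p}+\|f'\|_{L^p}).
\end{equation}

\item $\chi:\R\to[0,1]$ is a fixed smooth even function, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and $\chi_b(u)=\chi(u/b)$.
\end{itemize}

Fix $p\in(1,2]$, $M\ge2$ and $r\in[0,2]$. Our assumptions are as follows.

\medskip
$\mathbf A.$ $m,\sigma^2\in[1/M,M]$ and $\int(y^2\wedge|y|^p)\,\nu(dy)\le M$.

\medskip
$\mathbf B.$ $\int_{|y|\le1}|y|^r\,\nu(dy)\le M$.

\medskip\noindent
Let $\Theta=\Theta(M)$ be the convex set of triplets satisfying $\mathbf A$, and let $\Theta_r$ be the subset also satisfying $\mathbf B$. The case $r=0$ is that of finite activity, and $\Theta_2=\Theta$. The letters $C$ and $\kappa$ denote positive constants that depend only on $p$ and $M$ and may change from line to line. Throughout, $n\ge3$, $h>0$, and
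\[
\alpha=1-\frac1p,\qquad \ell=\sqrt{\frac h{\log n}},\qquad \varepsilon_n=1\wedge(T^{-\alpha}+\ell^{3-r}).
\]

\subsection{Estimator of the triplet and of $\Phi$}
Let $\hat G_n$ be the empirical law of $X_{(i-1)h}-X_{ih}$, $1\le i\le n$. Define
\[
\omega(\theta,\delta)=\delta\int(y^2\wedge\delta^2)\,\nu(dy),\qquad
K_n(\theta)=\frac{1+\sqrt h\,n^{\alpha/5}}{h}\,d(\hat G_n,G_h^\theta)+\omega(\theta,\ell).
\]
Note that
\begin{equation}\label{omega}
\omega(\theta,b\delta)\le b^3\omega(\theta,\delta)\quad(b\ge1),\qquad
\omega(\theta,\delta)\le2M\delta^{3-r}\quad(\theta\in\Theta_r,\ \delta\le1).
\end{equation}
Choose $\hat\theta_n\in\Theta$ with $K_n(\hat\theta_n)\le\inf_\Theta K_n+1/T$, and put
\[
\hat\Phi_n=\Phi_{\hat\theta_n}.
\]
The choice can be made measurable. Indeed, $d$ is dominated by the Wasserstein distance of order one, so the pairs $(G_h^\theta,\omega(\theta,\ell))$ form a separable metric space. We may take the first admissible element of a fixed dense sequence.

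\begin{remark}
The estimator does not depend on $r$, and it is itself a survival probability. Minimum distance estimation of a L\'evy triplet, based on characteristic functions, appears in Neumann and Rei\ss\ \cite{NR}. The stop-loss distance is classical in risk theory (\cite{RR}). The minimization is not a convex problem, and we do not study its computation.
\end{remark}

\section{Properties of the Estimator}\label{prop}
\subsection{Stop-loss error of $\hat G_n$}
\begin{thm}\label{emp}
If $\theta\in\Theta$ and $T\ge1$, then $E_\theta\,d(\hat G_n,G^\theta_h)\le ChT^{-\alpha}$.
\end{thm}
The proof uses the following moment bounds.
\begin{lem}\label{mom}
Let $\theta\in\Theta$ and $t>0$. Then $\bar Y$ is a sum $Y'+Y''$ of centred L\'evy processes such that $(E|Y'_t|^2)^{1/2}$ and the expected variation of $Y''$ on $[0,t]$ are at most $C(t^{1/2}\vee t^{1/p})$. Moreover,
\begin{gather}
E\sup_{s\le t}|\bar Y_s|\le C(t^{1/2}\vee t^{1/p}),\label{max}\\
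P(|\bar Y_s|\ge ms/2\text{ for some }s\ge L)\le CL^{-\alpha},\qquad L\ge1.\label{lln}
\end{gather}
\end{lem}
\begin{proof}
Let $Y''$ be the compensated sum of the jumps of modulus larger than $b=1\vee t^{1/p}$. Then $E|Y_t'|^2\le Ctb^{2-p}$, and the expected variation of $Y''$ is at most $2Mtb^{1-p}$. This proves the first claim. Doob's inequality gives \eqref{max}. For \eqref{lln}, apply \eqref{max} and Markov's inequality on each interval $[2^jL,2^{j+1}L]$, and sum over $j\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{emp}]
Since $d$ is translation invariant, we may work with the centred increments $\xi_i=\bar Y_{ih}-\bar Y_{(i-1)h}$. For $z<0$ write $(y-z)_+=y-z+(-y-|z|)_+$. It then suffices to bound the empirical process on the function $y$ and on the two families $(\pm y-z)_+$, $z\ge0$.

Condition on the sample and consider the vectors $V(z)=((\xi_i-z)_+)_{i\le n}$. For $0\le z\le z'$,
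\[
|V(z)-V(z')|^2\le|V(z)|^2-|V(z')|^2 .
\]
Hence $\{V(z):z\ge0\}$, which contains $0$, is covered by $1+\delta^{-2}$ Euclidean balls of radius $\delta|V(0)|$. The same is true with $-\xi_i$ in place of $\xi_i$. Symmetrization and Dudley's entropy bound (\cite[Lemma 2.3.1 and Corollary 2.2.8]{VW}) give
\[
E\,d(\hat G_n,G_h^\theta)\le\frac Cn\,E\Big(\sum_{i\le n}\xi_i^2\Big)^{1/2}.
\]
Use the decomposition of Lemma \ref{mom} with $t=T$. The last expectation is at most $(E|Y'_T|^2)^{1/2}$ plus the expected variation of $Y''$, hence at most $CT^{1/p}$. Finally, $T^{1/p}/n=hT^{-\alpha}$.
\end{proof}

\subsection{Stability of the survival probability}
Continuity estimates for ruin probabilities in terms of the model parameters can be found in \cite{EKR,Kan}. We need one in terms of the law of a single increment.

\begin{thm}\label{stab}
There is $C_0=C_0(p,M)$ with the following property. Let $\theta_0,\theta_1\in\Theta$, $h>0$ and $U\ge H:=1\vee h^{-1/2}$, and put $D=h^{-1}d(G_h^{\theta_0},G_h^{\theta_1})$. Then
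\[
\|\Phi_{\theta_1}-\Phi_{\theta_0}\|_*\le C\Big\{\big(1+\sqrt h\,e^{C_0hU^2}\big)D+\omega(\theta_0,1/U)+\omega(\theta_1,1/U)\Big\}.
\]
\end{thm}

Four lemmas prepare the proof. The first concerns the running supremum.

\begin{lem}\label{sup}
Let $\theta\in\Theta$.

(i) For $0<t\le\infty$, $S_t$ has a density bounded by $C(1+t^{-1/2})$. The function $\Phi_\theta$ is continuous on $[0,\infty)\times(0,\infty)$, and $\Phi_\theta(x,t)\downarrow\Phi_\theta(x)$ as $t\to\infty$.

(ii) There are $L=L(p,M)$ and a random number $\mathcal N$ with $E\mathcal N\le4$ such that $S$ is constant on each of the blocks $[jL,(j+1)L]$, $j\ge0$, with at most $\mathcal N$ exceptions.
\end{lem}
\begin{proof}
(i) Let $t<\infty$ and $\delta>0$. The process $R_s=Y_s-\inf_{v\le s}Y_v$ is the sum of $Y$ and an increasing process. By time reversal, $R_s$ has the law of $S_s$. Take a convex $C^2$ function $f$ with $f(0)=f'(0)=0$, $f''\ge1$ on $[0,\delta]$, and $f'\le2\delta$. In It\^o's formula for $f(R_t)$, the jump terms and the integral against the increasing process are nonnegative. The integral against $\bar Y$ has mean zero, by the decomposition in Lemma \ref{mom}. Therefore
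\[
2\delta ES_t\ge Ef(R_t)\ge-2\delta mt+\frac{\sigma^2}2\int_0^tP(S_s\le\delta)\,ds
\ge-2\delta mt+\frac{\sigma^2t}2P(S_t\le\delta).
\]
By \eqref{max}, $P(S_t\le\delta)\le C\delta(1+t^{-1/2})$.

Now suppose that $x<S_t\le x+\delta$, with $x\ge0$. If $Y$ passes $x$ by time $t/2$, it rises by at most $\delta$ during the next $t/2$ units of time. By the strong Markov property, this has probability at most $P(S_{t/2}\le\delta)$. Otherwise
\[
S_t=Y_{t/2}+\sup_{s\le t/2}(Y_{t/2+s}-Y_{t/2}),
\]
and the right side has a density bounded by $Ct^{-1/2}$, because it has an independent Gaussian summand of variance $\sigma^2t/2$. This proves the density bound for finite $t$. It extends to $t=\infty$, since $\{S_t\le x\}\downarrow\{S_\infty\le x\}$ and $S_\infty<\infty$ by \eqref{lln}. Continuity follows because $S$ has no fixed time of discontinuity.

(ii) By \eqref{lln}, choose $L$ such that $P(Y_s<0\text{ for all }s\ge L)\ge1/2$. Put $\tau_j=\inf\{s\ge jL:Y_s>S_{jL}\}$. Call block $j$ active if $\tau_j\le(j+1)L$, and let $\mathcal N$ count the active blocks. Let $A_j$ be the event that block $j$ is active and $Y_{\tau_j+s}<Y_{\tau_j}$ for all $s\ge L$. The strong Markov property gives $P(A_j)\ge\frac12P(j\text{ active})$. On $A_j$, no block $i\ge j+2$ is active. So at most two of the $A_j$ occur, and $E\mathcal N\le2\sum_jP(A_j)\le4$.
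\end{proof}

\begin{lem}\label{mult}
For $\theta\in\Theta$ and $s,b>0$,
\begin{gather}
\nA{ue^{-s\Psi}}\le Cs^{-1/2},\qquad \nA{u(1-\chi_{b/2})e^{-s\Psi}}\le Cs^{-1/2}e^{-\kappa sb^2},\label{gauss}\\
\nA{u\chi/\Psi}\le C.\label{renew}
\end{gather}
\end{lem}
\begin{proof}
The function $e^{-s\Psi}$ is $e^{-su^2/(2M)}$ times a characteristic function, so in \eqref{gauss} we may replace it by $e^{-su^2/(2M)}$. The first bound then follows by scaling. In the second, scaling reduces the claim to $b=1$. It follows from the first bound if $s\le1$, and from \eqref{sob} if $s\ge1$.

Put $\psi(u)=\Psi(u)/(iu)$. For $0<|u|\le2$, \eqref{taylor} gives
\[
|\psi(u)-m|+|u\psi'(u)|\le C|u|+C\int|y|(1\wedge|uy|)\,\nu(dy)\le C|u|^{p-1}.
\]
Also $|\psi(u)|\ge\operatorname{Re}\Psi(u)/|u|\ge|u|/(2M)$. Together these show that $|\psi|\ge\kappa$ on $[-2,2]$. So $\chi/\psi$ is bounded and absolutely continuous, with derivative at most $C|u|^{p-2}$ in modulus. Since $p(2-p)<1$, \eqref{sob} gives \eqref{renew}.
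\end{proof}

Given $\theta_0,\theta_1\in\Theta$, put $\theta_a=(1-a)\theta_0+a\theta_1\in\Theta$ for $a\in[0,1]$. We index the objects attached to $\theta_a$ by $a$, and set
\[
\Gamma=\Psi_1-\Psi_0,\qquad w^a_s=\Big(\frac{\Gamma}{iu}\,e^{-s\Psi_a}\Big)^\vee .
\]
For a family of functions $v=(v_s)_{s>0}$ and a fixed pair $(x,t)$ with $t<\infty$, write
\[
I_a(v)=\int_0^tE_a\big[v_s(x-S_{t-s});\,S_{t-s}\le x\big]\,ds .
\]
The next lemma is a perturbation formula. A related formula, for perturbations of the L\'evy measure, is due to Last \cite{Last}. We derive ours from the Spitzer--Rogozin identity (\cite[\S45]{Sato}): for every L\'evy process $Y$ and $q,\beta>0$,
\begin{equation}\label{SR}
\phi(q,\beta):=\int_0^\infty qe^{-qt}Ee^{-\beta S_t}\,dt
=\exp\Big\{-\int_0^\infty\frac{e^{-qs}}s\,E\big(1-e^{-\beta(Y_s)_+}\big)\,ds\Big\}.
\end{equation}

\begin{lem}\label{pert}
For $a\in[0,1]$ and $q,\beta>0$,
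\begin{equation}\label{logphi}
\log\frac{\phi_a(q,\beta)}{\phi_0(q,\beta)}=\beta\int_0^a\!\int_0^\infty\!\!\int_0^\infty e^{-qs-\beta z}w_s^{a'}(z)\,dz\,ds\,da' .
\end{equation}
For almost every $(x,t)\in(0,\infty)^2$,
\begin{equation}\label{duh}
\Phi_1(x,t)-\Phi_0(x,t)=\int_0^1I_a(w^a)\,da .
\end{equation}
\end{lem}
\begin{proof}
Use the first identity in \eqref{taylor} for $|y|>1$ and the second for $|y|\le1$. This gives $\Gamma/(iu)=f_1+uf_2$ with $\nA{f_1}+\nA{f_2}\le C$. By \eqref{gauss}, $\|w_s^a\|_{L^1}\le C(1+s^{-1/2})$, which justifies Fubini's theorem below. Fourier inversion gives
\[
P_a(Y_s\le z)-P_0(Y_s\le z)=s\int_0^aw_s^{a'}(z)\,da' .
\]
Since $E(1-e^{-\beta(Y_s)_+})=\beta\int_0^\infty e^{-\beta z}P(Y_s>z)\,dz$, \eqref{logphi} follows from \eqref{SR}. Hence
\[
\frac{\phi_1-\phi_0}{q\beta}=\int_0^1\frac{\phi_a}q\int_0^\infty\!\!\int_0^\infty e^{-qs-\beta z}w^a_s(z)\,dz\,ds\,da .
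\]
The two sides are the Laplace transforms, in $t$ and $x$, of the two sides of \eqref{duh}.
\end{proof}

The last lemma converts stop-loss distance into information on $\Gamma$.

\begin{lem}\label{dec}
There is $C_0=C_0(p,M)$ such that the following holds in the setting of Theorem \ref{stab}. Suppose that $\sqrt h\,D\le e^{-C_0hU^2}$. Let $b\in[H,U]$ and $\Lambda_b=e^{C_0hb^2}$. Then every continuous $f$ supported in $[-2b,2b]$ satisfies
\begin{equation}\label{key}
\|(\Gamma f/u)^\vee\|_{L^\infty}\le\Lambda_bD\,\nA{uf}.
\end{equation}
\end{lem}
\begin{proof}
In this proof the constants $C$ do not depend on $C_0$. We have $\operatorname{Re}\Psi_a(u)\le C(1+u^2)$, and $E_a|Y_h|\le C(\sqrt h+h)$ by \eqref{max}. For $b\ge H$ we have $b\ge1$ and $hb^2\ge1$. Hence
\begin{equation}\label{basic}
E_a|bY_h|\le Chb^2,\qquad |e^{-h\Psi_a(u)}|\ge e^{-Chb^2}\quad(|u|\le4b).
\end{equation}

The two laws of $UY_h$ are at stop-loss distance $UhD\le hU^2e^{-C_0hU^2}$. A compactly supported $C^2$ function $k$ satisfies $k(y)=\int k''(z)(y-z)_+\,dz$. So its expectations under these laws differ by at most $UhD\|k''\|_{L^1}$. Take $k(y)=e^{ivy}\chi(y/R)$ with $|v|\le4$ and $R=e^{C_0hU^2/2}$. With \eqref{basic} and Markov's inequality we obtain, for $|u|\le4U$,
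\[
|e^{-h\Psi_1(u)}-e^{-h\Psi_0(u)}|\le C\big(R\,UhD+hU^2/R\big)\le ChU^2e^{-C_0hU^2/2}.
\]
If $C_0$ is large, \eqref{basic} now gives $|e^{-h\Gamma}-1|\le1/4$ on $[-4U,4U]$. As $\Gamma$ is continuous and $\Gamma(0)=0$, it follows that $|h\Gamma|\le1/3$ there.

Put
\[
\bar\varphi=\int_0^1e^{-h\Psi_a}da=e^{-h\Psi_0}\int_0^1e^{-ah\Gamma}da .
\]
On $[-4,4]$ the function $v\mapsto\bar\varphi(bv)$ has modulus at least $\frac12e^{-Chb^2}$, and its derivative is bounded by $Chb^2$. By \eqref{sob}, $\nA{\chi_{2b}/\bar\varphi}\le e^{Chb^2}\le\Lambda_b$, provided that $C_0$ is large.

Let $g(z)=h^{-1}\int(y-z)_+\,(G_h^{\theta_1}-G_h^{\theta_0})(dy)$, so that $\|g\|_{L^\infty}=D$. The derivative $g'$ is $h^{-1}$ times the difference of the distribution functions. It is integrable, with Fourier transform $\Gamma\bar\varphi/(iu)$. We may assume $\nA{uf}<\infty$. The function $k=(f/\bar\varphi)^\vee$ is smooth and vanishes at infinity, and
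\[
\|k'\|_{L^1}=\nA{uf\chi_{2b}/\bar\varphi}\le\Lambda_b\nA{uf}.
\]
Thus $(\Gamma f/(iu))^\vee=g'*k=g*k'$, which proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
The left side is at most $1$, so we may assume the hypothesis of Lemma \ref{dec}. Considering $h\le1$ and $h>1$ separately, we see that
\begin{equation}\label{Lam}
\Lambda_H+\Lambda_U/H\le C\big(1+\sqrt h\,e^{C_0hU^2}\big).
\end{equation}
By \eqref{duh} and Lemma \ref{sup}(i), it is enough to bound $(1\wedge\sqrt t)|I_a(w^a)|$ uniformly in $a$, $x$ and finite $t$. Write $w^a_s=\sum_{j=1}^4v^{(j)}_s$, where $v_s^{(j)}=(\Gamma\pi_je^{-s\Psi_a}/(iu))^\vee$ and
\[
\pi_1=\chi,\qquad\pi_2=\chi_H-\chi,\qquad\pi_3=\chi_U-\chi_H,\qquad\pi_4=1-\chi_U .
\]

\emph{Low frequencies.} By \eqref{key} with $b=H$, $\|v_s^{(1)}\|_{L^\infty}\le C\Lambda_HD$. Next apply \eqref{key} to $f=\chi\int_{s_1}^{s_2}e^{-s\Psi_a}ds$. By \eqref{renew}, for all $0\le s_1<s_2$,
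\[
\Big\|\int_{s_1}^{s_2}v_s^{(1)}ds\Big\|_{L^\infty}
\le\Lambda_HD\,\nA{(u\chi/\Psi_a)(e^{-s_1\Psi_a}-e^{-s_2\Psi_a})}\le C\Lambda_HD .
\]
We estimate the time integral in $I_a(v^{(1)})$ path by path. The times $s$ for which $t-s$ lies in an exceptional block of Lemma \ref{sup}(ii) have measure at most $L\mathcal N$. There we use the first bound. The other times form at most $\mathcal N+1$ intervals, on each of which $S_{t-s}$ is constant. There we use the second bound. Hence
\[
|I_a(v^{(1)})|\le C\Lambda_HD\,E_a(L\mathcal N+\mathcal N+1)\le C\Lambda_HD .
\]

\emph{Middle frequencies.} We have $\pi_2=\pi_2(1-\chi_{1/2})$, $\pi_3=\pi_3(1-\chi_{H/2})$ and $\nA{\pi_j}\le C$. So \eqref{key} and \eqref{gauss} give
\[
\|v_s^{(2)}\|_{L^\infty}\le C\Lambda_HDs^{-1/2}e^{-\kappa s},\qquad
\|v_s^{(3)}\|_{L^\infty}\le C\Lambda_UDs^{-1/2}e^{-\kappa sH^2}.
\]
Integrating in $s$, we get $|I_a(v^{(2)})|+|I_a(v^{(3)})|\le C(\Lambda_H+\Lambda_U/H)D$.

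\emph{High frequencies.} Let $\rho=\int(y^2\wedge U^{-2})\,(\nu_0+\nu_1)(dy)$. Separating the jumps at size $1/U$ and using \eqref{taylor}, we can write
\[
\Gamma(u)=ib_1u+b_2u^2+u^2f_3(u)+f_4(u),\qquad b_1,b_2\in\R,\quad\nA{f_3}\le\rho,\quad\nA{f_4}\le2U^2\rho,
\]
where $f_4(u)=\int_{|y|>1/U}(1-e^{iuy})\,(\nu_1-\nu_0)(dy)$. To control $b_1$ and $b_2$, fix a smooth probability density $\zeta$ supported in $[1,2]$. Use \eqref{key} at the point $0$, with $b=U$ and $f(u)=(u/U)\zeta(u/U)$. This gives
\[
\Big|\int\Gamma(Uv)\zeta(v)\,dv\Big|\le CU\Lambda_UD .
\]
Taking real and imaginary parts, we find $|b_1|U+|b_2|U^2\le C(U\Lambda_UD+U^2\rho)$. By \eqref{sob} and scaling, $\nA{\pi_4/u^j}\le CU^{-j}$ for $j=1,2$. Therefore
\[
\nA{\Gamma\pi_4/u^2}\le C\rho',\qquad\rho':=\rho+\Lambda_UD/U .
\]
Since $\pi_4=\pi_4(1-\chi_{U/2})$, \eqref{gauss} yields $\|v_s^{(4)}\|_{L^1}\le C\rho's^{-1/2}e^{-\kappa sU^2}$. By Lemma \ref{sup}(i),
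\begin{equation}\label{high}
|I_a(v^{(4)})|\le C\rho'\int_0^ts^{-1/2}e^{-\kappa sU^2}\big(1+(t-s)^{-1/2}\big)\,ds\le C\,\frac{\rho'}U\,(1+t^{-1/2}).
\end{equation}
For the term with $(t-s)^{-1/2}$ we used $(t-s)^{-1/2}\le Ct^{-1/2}$ when $s\le t/2$, and $s^{-1/2}e^{-\kappa sU^2}\le C/(tU)$ when $s>t/2$.

Finally, $\rho'/U\le\omega(\theta_0,1/U)+\omega(\theta_1,1/U)+\Lambda_UD/H$. Adding the four bounds and using \eqref{Lam} completes the proof.
\end{proof}

\section{Uniform Error and Integrated Squared Error of the Estimator}\label{ise}
\subsection{The minimax rate}
We can now state the main result. Recall that
\[
\varepsilon_n=1\wedge\big\{(nh)^{-(1-1/p)}+(h/\log n)^{(3-r)/2}\big\}.
\]

\begin{thm}\label{main}
Let $p\in(1,2]$, $r\in[0,2]$, $M\ge2$ and $B>0$. There are positive constants $C=C(p,M)$ and $\kappa_B=\kappa_B(p,M)$ such that the following holds for all $n\ge3$ and $h>0$.

(a) The estimator $\hat\Phi_n$ satisfies
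\[
\sup_{\theta\in\Theta_r}E_\theta\|\hat\Phi_n-\Phi_\theta\|_*\le C\varepsilon_n .
\]

(b) Every estimator $\tilde\Phi$ based on $X_0,X_h,\dots,X_{nh}$ satisfies
\[
\sup_{\theta\in\Theta_r}P_\theta\big(\|\tilde\Phi-\Phi_\theta\|_B\ge\kappa_B\varepsilon_n\big)\ge\tfrac14 .
\]
Thus $\varepsilon_n^2$ is the minimax rate of the ISE, and $\varepsilon_n$ is the minimax rate of the uniform error.
\end{thm}

\begin{remark}
The term $T^{-\alpha}$ in (b) is already forced by processes of the form \eqref{classical}. Our proof for the term $\ell^{3-r}$ uses jumps of both signs. We do not claim that this term is sharp for the ISE when the jumps are known to have one sign.
\end{remark}

\subsection{The proof of Theorem \ref{main}(a)}
Let $\kappa_0=1\wedge\sqrt{\alpha/(5C_0)}$. The loss is at most $1$, and $\varepsilon_n\ge\kappa$ unless
\begin{equation}\label{regime}
T\ge1,\qquad\ell\le\kappa_0,\qquad\kappa_0^2\log n\ge1 .
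\end{equation}
(If the last condition fails, then either $h\le1$ and $T$ is bounded, or $h>1$ and $\ell>\kappa_0$.) So we may assume \eqref{regime}.

Put $U=\kappa_0/\ell$. Then $U\ge H$ and $e^{C_0hU^2}\le n^{\alpha/5}$. Theorem \ref{stab}, the triangle inequality for $d$, and \eqref{omega} give, for every sample,
\begin{equation}\label{oracle}
\|\Phi_{\theta'}-\Phi_\theta\|_*\le C\{K_n(\theta')+K_n(\theta)\},\qquad\theta,\theta'\in\Theta .
\end{equation}
In particular, $\|\hat\Phi_n-\Phi_\theta\|_*\le C\{K_n(\theta)+1/T\}$. For $\theta\in\Theta_r$, Theorem \ref{emp} and \eqref{omega} show that
\[
E_\theta K_n(\theta)\le C(1+\sqrt h\,n^{\alpha/5})T^{-\alpha}+2M\ell^{3-r}.
\]
If $\sqrt h\,n^{\alpha/5}\le1$, this is at most $C\varepsilon_n$. Otherwise $h^{-1}<n^{2\alpha/5}$. Since $\alpha\le1/2$,
\[
\sqrt h\,n^{\alpha/5}T^{-\alpha}=h^{3/2}h^{-1-\alpha}n^{-4\alpha/5}\le h^{3/2}n^{-\alpha/5}\le C\ell^3\le C\ell^{3-r}.
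\]
In both cases
\begin{equation}\label{EK}
E_\theta K_n(\theta)+1/T\le C\varepsilon_n ,
\end{equation}
which proves (a). \qed

\subsection{The proof of Theorem \ref{main}(b)}\label{lower}
We use the two-point method (\cite[Chapter 2]{Tsy}). If the laws of the data under $\theta_0$ and $\theta_1$ are at total variation distance at most $1/2$, then under one of them the error of $\tilde\Phi$ is at least $\frac12\|\Phi_0-\Phi_1\|_B$ with probability at least $1/4$. We construct one such pair for each term of $\varepsilon_n$. The constant $\kappa_B$ may change from line to line.

We first record a bound valid on all of $\Theta$. Put $\phi(\beta)=Ee^{-\beta S_\infty}$. Letting $q\downarrow0$ in \eqref{SR} and using Lemma \ref{mom}, we get for $\beta\ge1$
\begin{equation}\label{philow}
\phi(\beta)\ge\exp\Big\{-\int_0^1(1\wedge C\beta\sqrt s)\frac{ds}s-C\int_1^\infty\frac{ds}{s^{1+\alpha}}\Big\}\ge\kappa\beta^{-2}.
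\end{equation}
Since $\phi(\beta)\le\Phi(B/2)+e^{-\beta B/2}$, a large choice of $\beta$ shows that $\inf_\Theta\Phi_\theta(B/2)\ge\kappa_B$.

\medskip
\emph{Step 1: rare large claims.} Write $\delta_b$ for the unit mass at $b$, and take
\begin{equation}\label{pair}
\theta_0=(1,1,\delta_1),\qquad\theta_1=(1-\lambda'b,\,1,\,\delta_1+\lambda'\delta_b).
\end{equation}
Thus $\theta_1$ adds independent claims of size $b$ at rate $\lambda'$. Let $T'=T\vee T_0$, where $T_0\ge1$ is a large constant depending on $p,M,B$. Choose $b=T'^{1/p}$ and $\lambda'=1/(4T')$. Both triplets lie in $\Theta_r$. The total variation distance between the laws of the data is at most $\lambda'T\le1/4$.

Here $\Gamma(u)=\lambda'(1-e^{iub})$, so
\[
w_s^a(z)=-\lambda'P_a(z-b<Y_s\le z)\le0 .
\]
For $T_0$ large, $b>2B$, and \eqref{lln} gives $P_a(-3s/2\le Y_s\le0)\ge1/2$ for $s\ge b/8$. Hence
\begin{equation}\label{occ}
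P_a(z-b<Y_s\le z)\ge\kappa_B\qquad(0\le z\le B,\quad b/8\le s\le b/4).
\end{equation}
By \eqref{duh}, $\Phi_0(x,t)-\Phi_1(x,t)\ge\kappa_B\lambda'b$ for almost all $(x,t)$ with $B/2\le x\le B$ and $t\ge b$. By Lemma \ref{sup}(i) this extends to $t=\infty$. So
\[
\|\Phi_0-\Phi_1\|_B\ge\kappa_B\lambda'b\ge\kappa_B(1\wedge T^{-\alpha}).
\]

\emph{Step 2: small jumps that imitate diffusion.} The idea of exchanging Brownian variance for small jumps, so that the exponents agree on a long interval, is taken from Jacod and Rei\ss\ \cite{JR}. We have to compute its effect on $\Phi$.

The function $k=(u^2\chi)^\vee$ is a real even Schwartz function with integral zero. Let $k_+$ and $k_-$ be its positive and negative parts. Fix $\eta\in(0,1/2]$ with $\eta\int(1+y^2)|k(y)|\,dy\le1$. Let $U=(A/\ell)\vee20\beta$, with constants $A,\beta\ge1$ to be chosen, and define
\[
\theta_0=\big(1,\,1,\,\eta U^{r+1}k_-(Uy)\,dy\big),\qquad
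\theta_1=\big(1,\,1+2\eta U^{r-2},\,\eta U^{r+1}k_+(Uy)\,dy\big).
\]
Both lie in $\Theta_r$, and
\[
\Gamma(u)=\eta U^{r-2}u^2(1-\chi_U(u)).
\]
Below, $C$ and $\kappa$ do not depend on $A$ or $\beta$.

The Fourier transform of $G_h^{\theta_1}-G_h^{\theta_0}$ is
\[
-h\eta U^{r-2}(1-\chi_U)\int_0^1\big(ue^{-h\Psi_a/2}\big)\big(u(1-\chi_{U/2})e^{-h\Psi_a/2}\big)\,da .
\]
By \eqref{gauss}, its $\mathcal A$-norm is at most $Ce^{-\kappa hU^2}\le Cn^{-\kappa A^2}$. So the laws of the data are at total variation distance at most $Cn^{1-\kappa A^2}$. Fix $A$ so that this is at most $1/2$ for all $n\ge3$.

Again by \eqref{gauss}, $\|w_s^a\|_{L^1}\le CU^{r-2}s^{-1/2}e^{-\kappa sU^2}$. The computation \eqref{high}, with \eqref{duh} and $t\to\infty$, gives
\begin{equation}\label{supdiff}
\sup_{x\ge0}|\Phi_0(x)-\Phi_1(x)|\le CU^{r-3}.
\end{equation}
The same bound on $w_s^a$ allows us to let $q\downarrow0$ in \eqref{logphi}. Insert the Fourier integral for $w^a_s$ and integrate in $z$ and $s$. The integrals converge absolutely, because $\Gamma$ vanishes on $[-U,U]$. We obtain
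\[
Q:=\log\frac{\phi_0(\beta)}{\phi_1(\beta)}
=\frac{\beta\eta U^{r-2}}{2\pi}\int_0^1\!\!\int_{\R}\frac{1-\chi_U(u)}{(1-i\beta/u)\,\Psi_a(u)}\,du\,da .
\]
The measures $\nu_a$ are symmetric, with second moment at most $1$. So $\operatorname{Im}\Psi_a(u)=u$ and $u^2/2\le\operatorname{Re}\Psi_a(u)\le Cu^2$. For $|u|\ge U\ge20\beta$, the denominator therefore has modulus between $u^2/2$ and $Cu^2$, and argument at most $1/5$ in absolute value. As $Q$ is real,
\[
\kappa\beta U^{r-3}\le Q\le C\beta U^{r-3}\le C .
\]
With \eqref{philow}, this yields
\[
\int_0^\infty e^{-\beta x}\big(\Phi_0(x)-\Phi_1(x)\big)\,dx=\frac{\phi_0(\beta)(1-e^{-Q})}\beta\ge\kappa\beta^{-2}U^{r-3}.
\]
By \eqref{supdiff}, the part of this integral over $(B,\infty)$ is at most $Ce^{-\beta B}U^{r-3}$. Fix $\beta$, depending on $p,M,B$, so that this is at most half of the lower bound. The Cauchy--Schwarz inequality on $[0,B]$ then gives
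\[
\|\Phi_0-\Phi_1\|_B\ge\kappa_BU^{r-3}\ge\kappa_B(1\wedge\ell^{3-r}).
\]
Taking the better of the two pairs proves (b). \qed

\section{Unknown Bounds and the Classical Risk Process}\label{back}
The estimator of Section \ref{pre} uses the constant $M$. For a fixed process, $M$ can be chosen from the data. Note that $K_n$ and $\varepsilon_n$ do not depend on $M$. Let $\hat\theta_{n,M}$ be the estimator for $\Theta(M)$, and let $\hat M$ be the least integer $M\ge2$ with $K_n(\hat\theta_{n,M})\le M\varepsilon_n$. It exists because $K_n(\hat\theta_{n,M})\le K_n(\hat\theta_{n,2})+1/T$. Let $\hat\Phi_n^\circ$ be the survival probability of $\hat\theta_{n,\hat M}$.

\begin{thm}\label{fixed}
Suppose that $m>0$, $\sigma>0$ and $\int_{|y|\le1}|y|^r\nu(dy)+\int_{|y|>1}|y|^p\nu(dy)<\infty$. If $h=h_n$ satisfies $nh_n\to\infty$ and $h_n=o(\log n)$, then
\[
\|\hat\Phi_n^\circ-\Phi\|_*=O_P(\varepsilon_n).
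\]
In particular, in model \eqref{classical} with $\int y^2F(dy)<\infty$, the choice $p=2$, $r=0$ gives, for every $B>0$,
\[
\|\hat\Phi^\circ_n-\Phi\|_B^2=O_P\Big(\frac1{nh_n}+\Big(\frac{h_n}{\log n}\Big)^3\Big).
\]
\end{thm}
\begin{proof}
Let $\delta>0$. The true triplet $\theta$ satisfies $\mathbf A$ and $\mathbf B$ for some constant. By \eqref{EK} and Markov's inequality, there is an integer $M$ such that $\theta\in\Theta(M)$ and, for large $n$, the event $K_n(\theta)+1/T\le M\varepsilon_n$ has probability at least $1-\delta$. On this event $\hat M\le M$. So $\theta$ and $\hat\theta_{n,\hat M}$ both lie in $\Theta(M)$, and $K_n\le M\varepsilon_n$ at both. For this fixed $M$, \eqref{regime} holds when $n$ is large. Then \eqref{oracle} bounds the error by a constant times $\varepsilon_n$.
\end{proof}

\begin{remark}
The sampling conditions of \cite{CGY} imply $nh_n^4\to0$, so under them the ISE of $\hat\Phi_n^\circ$ is $O_P(1/T)$. This rate is minimax optimal in \eqref{classical} even if the claims are bounded and only $\lambda$ is unknown. To see this, take $b=1$ and $\lambda'=1/(4\sqrt T)$ in \eqref{pair}, with $T\ge1$. Both processes have $c=2$, $\sigma=1$ and unit claims. The Kullback--Leibler divergence between the laws of their paths on $[0,T]$ is at most $T\lambda'^2=1/16$, so the total variation distance is below $1/2$ by Pinsker's inequality. Inequality \eqref{occ} still holds, as one sees by restricting to the event that no claim occurs before time $s$. The rest of Step 1 in Section \ref{lower} gives $\|\Phi_0-\Phi_1\|_B\ge\kappa_BT^{-1/2}$.
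\end{remark}

\end{document}
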